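# Heavy Tails Are Free for Estimation but Exponentially Costly for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust algorithms for multi-armed, linear and generalized linear bandits recover the usual sub-Gaussian regret bounds from a variance bound alone. We show that this is not a general principle. There is an infinite-dimensional generalized linear contextual bandit whose minimax regret is $O(\log^2T)$ under sub-Gaussian noise of any level, but $T^{1-o(1)}$ under noise of arbitrarily small variance. The hard noise can be symmetric and unimodal. A collapse of the same size occurs for every Orlicz tail condition weaker than sub-Gaussianity.

We also find the exact worst case. For every reward class, sub-Gaussian regret $O(T^\alpha)$ implies finite-variance regret $O(T/(\log T)^{1-\alpha})$, and this rate is attained. In dimension $d$, heavy tails can multiply the learning time by $\widetilde\Omega(d)$, and this dependence is tight. In contrast, squared-error estimation from non-adaptive data loses nothing.

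## 1 INTRODUCTION

Bubeck et al. [2013] showed that multi-armed bandits with finite-variance rewards have regret of the same order as those with sub-Gaussian rewards. Similar guarantees followed for linear rewards [Shao et al., 2018, Li and Sun, 2024] and for classes of bounded eluder dimension [Ye et al., 2025]. For generalized linear models (GLMs), Yu et al. [2025] obtained regret $\widetilde O(d\sqrt{\sum_t\nu_t^2}+dC+d)$, where $\nu_t^2$ is the noise variance and $C$ is the total corruption. They proposed broader reward models as a next step.

Together, these results suggest that tails do not matter once a robust estimator is used. Three issues stand between them and such a conclusion.

- **Bounds versus difficulty:** These works match particular upper bounds. A structured reward class can be much easier than its dimension suggests, and they do not say whether it stays easy.
- **Arms that do not return:** With a fixed decision set, a learner can repeat an arm and aggregate the rewards. With changing decision sets, it may get only one observation.
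- **Robustification bias:** Huber regression and truncation trade variance for bias. The analyses use the regression structure to show that this bias is harmless.

We therefore ask: *if a contextual bandit problem has small regret under sub-Gaussian noise, how large can the regret of the same problem be under finite variance?*

**Our Contributions.** The answer is that $T$ heavy-tailed rounds are always worth about $\log T$ sub-Gaussian rounds, and sometimes no more. In particular, $\sqrt T$ regret can become $T/\sqrt{\log T}$. Table 1 summarizes the results, which rest on two ingredients.

- **An audit for unbiasedness:** Certain arms pay when the learner submits bounded, nearly unbiased estimates of past mean rewards. Clipping supplies such estimates under sub-Gaussian noise. Under heavier tails no rule does, even if the learner chooses which observations to submit.
- **Matching reductions:** We convert any sub-Gaussian algorithm into a finite-variance algorithm. One conversion works for every class and tolerates unknown variances and corruption. A second gives the optimal dependence on dimension.

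**Table 1:** Regret under the two noise assumptions. Here $d_E$ is the eluder dimension and $N$ is a covering number.

| Reference | Reward model | Sub-Gaussian | Finite variance |
|---|---|---|---|
| Yu et al. [2025] | GLM, bounded slope ratio | $\widetilde O(d\sqrt T)$ | $\widetilde O(d\sqrt T)$ |
| Ye et al. [2025] | bounded eluder dimension | $\widetilde O(\sqrt{d_ET\log N})$ | $\widetilde O(\sqrt{d_ET\log N})$ |
| Theorem 1 | one structured GLM | $O(\log^2T)$ | $T^{1-o(1)}$ |
| Theorems 2, 3 | any class | $O(T^\alpha)$ | $O(T/(\log T)^{1-\alpha})$, tight |
| Theorem 4 | structured logistic, $T\asymp d/\log d$ | $O(\log T)$ | $\Omega(T)$ |

## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The map $\mathrm{clip}_b$ projects onto $[-b,b]$.

**Problem Setting and Model Assumptions.** A *problem* consists of a known family $\mathcal D$ of decision sets and a known class $\mathcal F$ of functions from arms to $[0,1]$. The environment fixes $\mu\in\mathcal F$ and an arbitrary sequence $D_1,\dots,D_T\in\mathcal D$. At round $t$, the learner sees $D_t$, selects $\phi_t\in D_t$, and observes
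$$y_t=\mu(\phi_t)+\epsilon_t+c_t.$$
Its regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\sup_{\phi\in D_t}\mu(\phi)-\mu(\phi_t)\Big].$$
The usual contextual bandit is the case $\mathcal D=\{\{\omega\}\times\mathcal A\}_\omega$, with context $\omega$ and action set $\mathcal A$. All our hard problems have this form.

**Generalized Linear Models.** A problem is a GLM if its mean rewards are $f(\langle\phi,\theta\rangle)$, for a known nondecreasing link $f$ and a parameter $\theta$ in a known set. In infinite dimension, our features are finitely supported.

**Heavy-Tailed Noise.** The law of $\epsilon_t$ may depend on $\mu$, the history and $\phi_t$. Conditionally on these, it has mean zero and variance $\nu_t^2$. We consider two classes of conditional laws.

- $\mathrm{SG}(\sigma)$ requires $\mathbb Ee^{\lambda\epsilon_t}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$.
- $\mathrm{HT}(\Psi,\nu)$ requires $\mathbb E\Psi(|\epsilon_t|/\nu)\le1$.

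Throughout, $\Psi:[0,\infty)\to[0,\infty)$ is convex and increasing, with $\Psi(0)=0$ and
$$\liminf_{u\to\infty}u^{-2}\log\Psi(u)=0.\tag{1}$$
This covers every moment condition $\Psi(u)=u^q$ with $q\ge1$, as well as sub-exponential noise. If (1) fails, the noise is sub-Gaussian. For $\Psi(u)=u^2$, we write $\mathrm{Var}(\nu)$.

**Adversarial Corruption.** The term $c_t$ may be chosen after the noisy reward is seen, subject to $\sum_t|c_t|\le C$. It is zero except in Theorem 2. We write $R_T(\mathcal N)$ for the minimax expected regret without corruption. The maximum is over $\mu$, the decision sets, and the noise laws in $\mathcal N$.

## 3 THE AUDIT CONSTRUCTION AND THE REPLAY METHOD

**Items and reports.** Fix $0<\gamma\le1/8$, $M\ge16$ and $0<\eta\le1/(4M)$. Put $\kappa=\eta^2/(8M^2)$.

An *item* $i$ has a hidden type $(x_i,s_i)\in\{\pm1\}^2$. Observing it gives a reward with mean $1/2+\gamma x_i$. A *report* $S$ lists finitely many distinct items, with an estimate $g_i\in[-M/4,M/4]$ of $x_i$ for each. Its *margin* is
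$$z(S)=3+\frac{4}{\eta|S|}\sum_{i\in S}s_i(x_ig_i-1).\tag{2}$$
The truthful report $g_i=x_i$ has margin 3, and every margin is at most $1/\kappa$. If $g_i$ is unbiased, its term in (2) has mean zero, whatever the audit sign $s_i$ is.

**The hard noise.** We define a joint law of a type $(x,s)$ and an observation $\xi$. Draw $x$ uniformly. Independently, declare the item *wide* with probability $p$ and *ordinary* otherwise. A wide item has $s=1$. An ordinary item has $s$ uniform and independent of $(x,\xi)$. The law of $\xi$ has two versions.

- **For $\Psi(u)=u^q$,** set $p=2M\eta$. The difference $\xi-x$ is independent of $x$. It is standard Gaussian for an ordinary item, and has density $e^{-|u|/M}/(2M)$ for a wide item.
- **For any other $\Psi$,** set $p=4\eta$. An ordinary item has $\xi\in\{\pm2\}$ with mean $x$. For a wide item, a fair coin chooses between the uniform law on $\{\pm2\}$ and the law on $\{\pm M\}$ with mean $2x$.

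In both versions, $\mathbb E[\xi\mid x,s]=x$. In the first, the noise given the type is a symmetric, unimodal, contaminated Gaussian, of the kind studied by Tukey [1960].

**Parameter selection.** We call $(\gamma,M,\eta)$ *tuned to* $(\sigma,\nu)$ if, in addition,
$$M\ge\frac{128\sigma^2}{\gamma^2},\qquad \eta=\exp\Big(-\frac{\gamma^2M^2}{128\sigma^2}\Big),\qquad \mathbb E\big[\Psi(2\gamma|\xi-x|/\nu)\mid x,s\big]\le1.\tag{3}$$
Lemma 6 shows that tuned triples exist for all $\sigma,\nu>0$.

**Algorithm description.** Our general upper bound runs a sub-Gaussian algorithm on a short subsample of the rounds. It tries every possible string of binary rewards and learns which copy to follow.

> **Algorithm 1** Replay.
>
> **Constants:** $n=\lfloor\frac18\log_2T\rfloor$, $m=\lfloor T/n\rfloor$, $\rho=T^{-1/8}$, and an algorithm $\mathsf A$ for horizon $n$.
>
> **Initialization:** Form $n$ consecutive blocks of $m$ rounds. Draw a uniform round $u_b$ from each block $b$, and draw one random seed for $\mathsf A$. Let $\pi_1$ be uniform on $\{0,1\}^n$.
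>
> **For** each round $t$ of block $b$:
> 1. For each $w\in\{0,1\}^n$, replay $\mathsf A$ on $D_{u_1},\dots,D_{u_{b-1}}$ with rewards $w_1,\dots,w_{b-1}$. Let $a_t(w)$ be the arm it would next select from $D_t$.
> 2. With probability $1-\rho$, play $a_t(w)$ with $w\sim\pi_t$, and set $\hat r_t=0$.
> 3. Otherwise, play $a_t(w)$ with $w$ uniform, and set $\hat r_t=2^n\rho^{-1}y_te_w$, where $e_w$ is a basis vector.
> 4. Let $\pi_{t+1}$ be the Euclidean projection of $\pi_t+\hat r_t/(\sum_{t'\le t}\|\hat r_{t'}\|^2)^{1/2}$ onto the simplex, with $0/0=0$.
>
> Play arbitrarily in the fewer than $n$ remaining rounds.

## 4 REGRET ANALYSIS

### 4.1 GENERAL REWARD CLASSES

**Theorem 1 (Collapse).** *For every $\Psi$ satisfying (1), there are a GLM with link $f(z)=z_+/(1+z_+)$ and a constant $c$ with the following property. For all $\sigma,\nu>0$ and all sufficiently large $T$,*
$$R_T(\mathrm{SG}(\sigma))\le2\log^2T+2,\qquad R_T(\mathrm{HT}(\Psi,\nu))\ge T\exp\big(-c\sqrt{\log T\,\log\log T}\big).$$

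The problem depends on neither $\sigma$ nor $\nu$, so the collapse comes from the shape of the tails and not from their scale. The next two theorems determine how bad it can be.

**Theorem 2 (Universal reduction).** *Consider any problem and any $T\ge256$. Suppose $\mathsf A$ has worst-case expected regret at most $R$ over $n=\lfloor\frac18\log_2T\rfloor$ rounds with Bernoulli rewards. Without knowing $V=\mathbb E\sum_t\nu_t^2$ or $C$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le\frac{TR}{n}+n+T^{7/8}+T^{1/4}\big(2\sqrt T+2\sqrt V+3C\big).$$

**Theorem 3 (Exact worst case).** *Let $\alpha\in(0,1)$, $\sigma\ge1/2$ and $\nu>0$.*

*(a) Every problem with $R_T(\mathrm{SG}(\sigma))=O(T^\alpha)$ has $R_T(\mathrm{Var}(\nu))=O(T/(\log T)^{1-\alpha})$.*

*(b) For every $\Psi$ satisfying (1), there is a problem, independent of $T$, with*
$$R_T(\mathrm{SG}(\sigma))=O(T^\alpha),\qquad R_T(\mathrm{HT}(\Psi,\nu))=\Omega\big(T/(\log T)^{1-\alpha}\big).$$

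### 4.2 FINITE DIMENSION AND ESTIMATION

**Theorem 4 (Finite dimension).**

*(a) Fix $\Psi,\sigma,\nu$. For every sufficiently large $T$, there is a GLM with the logistic link and dimension $d=\Theta(T\log T)$ such that*
$$\max_{n\le T}R_n(\mathrm{SG}(\sigma))=O(\log T),\qquad R_T(\mathrm{HT}(\Psi,\nu))\ge T/8.$$
*Its parameters have norm $\sqrt d$, and its features have norm $O(\log T)$.*

*(b) Consider any $d$-dimensional GLM with a $K$-Lipschitz link, $\|\phi\|\le L$ and $\|\theta\|\le B$. For all positive integers $m,n$,*
$$\frac{R_{mn}(\mathrm{Var}(1))}{mn}\le2\,\frac{R_n(\mathrm{SG}(1))}{n}+\frac{16d\log(1+2BKLmn)+2}{m}.$$

At constant average regret, part (b) replaces each sub-Gaussian round by $\widetilde O(d)$ finite-variance rounds. Part (a) shows that $\widetilde\Omega(d)$ can be necessary.

**Theorem 5 (Estimation).** *Fix arms $\phi_1,\dots,\phi_n$ and numbers $b_t\ge1/2$. Suppose $\mathbb E[(y_t-\frac12)^2\mid y_1,\dots,y_{t-1}]\le b_t^2$. Let $y'_t\in\{\frac12\pm b_t\}$ be independent, with means $\mu(\phi_t)$.*

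*Let $\hat U(y')$ be any estimator with values in a Hilbert space, and let $\widetilde U$ be its extension to $\mathbb R^n$ that is affine in each coordinate. Then, for every $\mu$ and every target $U=U(\mu)$,*
$$\mathbb E\|\widetilde U(y)-U\|^2\le\mathbb E\|\hat U(y')-U\|^2.$$
*Hence, for every class, the minimax risk under these second-moment bounds equals the minimax risk under two-point rewards.*

A variance bound $\nu^2$ permits $b_t^2=\nu^2+1/4$, and the two-point noise is $b_t$-sub-Gaussian.

**Remark 1.** For moment classes, all noise laws in our lower bounds are symmetric and unimodal. Two other variants hold, up to constants.

- Theorems 1 and 3(b) hold with i.i.d. contexts. The proofs need only distinct contexts, and uniform draws from $[T^3]$ are distinct with probability at least $1-1/T$.
- For $\mathrm{Var}(\nu)$, revealing $\nu_t$, as in Yu et al. [2025], does not help. Add to each reward a conditionally independent symmetric variable that is nonzero with probability $T^{-2}$, scaled to make $\nu_t=\nu$. This changes the run with probability at most $1/T$.

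**Comparison with previous works.** Hanneke and Wang [2024] characterize learnability for a single decision set, covering bounded, Gaussian and unbounded noise. Theorems 2 and 3 compare rates and allow changing decision sets. Guessing binary rewards, as Algorithm 1 does, is their idea. Building experts from replayed learners follows Ben-David et al. [2009].

Arms that reward weak information about many inputs are inspired by Gavinsky et al. [2019] and Ben-David and Blais [2020]. They obtain polynomial separations between noisy and exact queries. The audit signs and the hard noise law are what make our separation exponential.

Theorem 4(b) uses an online regression oracle, as in Foster and Rakhlin [2020], built from the influence function of Catoni [2012]. Li and Neykov [2026] determine finite-variance regression rates for star-shaped classes up to constants. Theorem 5 is exact and applies to every class and Hilbert-valued target. Its proof is a replacement argument of the kind used by Mossel et al. [2010]. Related comparisons for binary channels are due to Samorodnitsky [2016] and Polyanskiy and Wu [2017].

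### 4.3 PROOF SKETCH

Under sub-Gaussian noise, the clipped estimates have bias much smaller than $\eta$. Reporting them passes the audit.

Under the hard noise, ordinary items contribute nothing to (2) on average, because their audit signs are random. A wide item reveals so little about $x$ that it contributes at most $-1/2$. Every observation, however typical it looks, has posterior probability at least $2\eta$ of being wide. Selecting observations therefore does not help, and a report of size $\ell$ passes with probability at most $e^{-\kappa\ell}$. Failed reports reveal almost nothing, so exponentially many attempts are needed.

## 5 CONCLUSIONS AND DISCUSSIONS

A variance bound can replace a sub-Gaussian assumption in every squared-error estimation problem with a fixed design. In contextual bandits it preserves learnability, but the learning time can grow exponentially. Several questions remain.

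- First, our GLMs have known nonconvex parameter sets and flat or nearly flat links, so they do not contradict Yu et al. [2025]. It would be useful to characterize the classes for which heavy tails cost only logarithmic factors.
- Second, our decision sets are large and come from a fixed family. We have not determined the cost as a function of the number of arms.
- Third, the hard noise law depends on the hidden types, as the martingale model allows. We do not treat i.i.d. additive noise.
- Finally, we make no claim that the reduction in Theorem 4(b) or the estimator in Theorem 5 is computationally efficient.

# Appendix

## A PROOF OF THEOREM 1

We begin with three lemmas about the audit.

**Lemma 6.** *For all $\sigma,\nu>0$, a tuned triple exists.*

*Proof.* Since $\mathbb P(s=1\mid x)\ge1/2$, an item is wide with probability at most $2p$ given its type. In the two versions of the hard noise, the expectation in (3) is therefore at most
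$$(2\gamma/\nu)^q\big(\mathbb E|N(0,1)|^q+4\eta M^{q+1}\Gamma(q+1)\big)\quad\text{and}\quad\Psi(6\gamma/\nu)+4\eta\Psi(4\gamma M/\nu),$$
respectively. Choose $\gamma\le1/8$ so that the term without $\eta$ is at most $1/2$. Let $\eta$ depend on $M$ as in (3). By (1), the other term tends to zero along some sequence $M\to\infty$. The remaining requirements hold for all large $M$. ∎

**Lemma 7.** *Let the triple be tuned to $(\sigma,\nu)$, and let the noise be in $\mathrm{SG}(\sigma)$. Suppose $\ell$ fixed distinct items are observed at fixed distinct rounds. Suppose the reward $y_i$ of item $i$ has conditional mean within $\gamma\eta/8$ of $1/2+\gamma x_i$. Then the report*
$$g_i=\mathrm{clip}_{M/4}\big((y_i-\tfrac12)/\gamma\big)$$
*has margin at least 1 with probability at least $1-e^{-\kappa\ell}$.*

*Proof.* Before clipping, the conditional mean is within $\eta/8$ of $x_i$, so its absolute value is at most $2\le M/8$. Clipping changes this mean by at most
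$$\mathbb E\Big(\frac{|\epsilon|}\gamma-\frac M8\Big)_+\le\int_{M/8}^\infty2e^{-\gamma^2u^2/(2\sigma^2)}du\le\frac{16\sigma^2}{\gamma^2M}\,\eta\le\frac\eta8.$$
Each term $s_i(x_ig_i-1)$ thus has conditional mean at least $-\eta/4$. It also lies in $[-M/2,M/2]$. By the Azuma–Hoeffding inequality, the average falls below $-\eta/2$ with probability at most $\exp(-2\ell(\eta/4)^2/M^2)=e^{-\kappa\ell}$. Otherwise (2) is at least 1. ∎

**Lemma 8.** *Draw $(x_i,s_i,\xi_i)$ independently from the hard law for countably many items. Let $\mathcal H$ be generated by all the $\xi_i$ and by randomness independent of these triples. Every $\mathcal H$-measurable report satisfies*
$$\mathbb P(z(S)>0\mid\mathcal H)\le e^{-\kappa|S|}.$$

*Proof.* We first check that
$$|\mathbb E[x\mid\xi,\text{wide}]|\le2/M,\qquad\mathbb P(\text{wide}\mid\xi)\ge2\eta.\tag{4}$$

In the first version, the wide likelihood ratio between $x=1$ and $x=-1$ lies in $[e^{-2/M},e^{2/M}]$. The conditional mean is then at most $\tanh(1/M)$ in absolute value. The ratio of the wide noise density to the ordinary one is
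$$\frac{\sqrt{2\pi}}{2M}e^{u^2/2-|u|/M}\ge\frac1M,$$
so $\mathbb P(\text{wide}\mid\xi)\ge p/M=2\eta$.

In the second version, the conditional mean is $0$ at $\xi=\pm2$ and $\pm2/M$ at $\xi=\pm M$. The probability of being wide is at least $p/2=2\eta$ at $\xi=\pm2$, and equals 1 at $\xi=\pm M$. This proves (4).

Ordinary items have an independent uniform $s$. Hence, for $|g|\le M/4$,
$$\mathbb E[s(xg-1)\mid\xi]=\mathbb P(\text{wide}\mid\xi)\big(g\,\mathbb E[x\mid\xi,\text{wide}]-1\big)\le-\eta.$$
Given $\mathcal H$, the report is fixed and the types are independent. A positive margin requires the average term to exceed $-3\eta/4$. Hoeffding's inequality, with deviation $\eta/4$ and range $M$, gives the claim. ∎

**Construction.** For each $r\ge1$, choose a triple tuned to $(r,1/r)$, with constant $\kappa^{(r)}$. Put $c_0=\kappa^{(1)}$. Let $r_j$ be the largest $r\le j$ with $\kappa^{(r)}\ge c_0/j$. Then $r_j\to\infty$. *Level* $j$ uses the triple numbered $r_j$, whose constants we denote by $\gamma_j$ and $\kappa_j\ge c_0/j$.

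The items of level $j$ are $(j,\omega,a)$, with $\omega\in\mathbb N$ and $a\in[2^j]$. All assignments of types are allowed. The decision set of context $\omega$ contains, for every $j$:

- a *probe* of each item $i=(j,\omega,a)$, with mean $1/2+\gamma_jx_i$;
- every report $S$ on $2^j$ items of level $j$, from any contexts, with mean $f(\lambda_jz(S))$, where $\lambda_j=\exp(2^{j/2})$.

This is a GLM with parameter $\theta=(1,(x_i,s_i,s_ix_i)_i)$. Indeed, (2) is linear in $\theta$, and $f^{-1}(1/2+\gamma_jx)$ is affine in $x\in\{\pm1\}$. Truthful reports of increasing level show that the supremum of the mean rewards is always 1.

**Sub-Gaussian noise.** Take the least $j$ with $2^j\ge\log^2T$. For large $T$, we have $r_j\ge\sigma$ and $\kappa_j2^j\ge\log T$. In each round $t\le2^j$, probe $(j,\omega_t,t)$. These items are distinct for every context sequence. Then play the report of Lemma 7 in all remaining rounds. Since $\lambda_j\ge T$, the expected regret is at most
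$$2^j+T\big(\lambda_j^{-1}+e^{-\kappa_j2^j}\big)\le2\log^2T+2.$$

**Heavy-tailed noise.** Let $J$ be the least positive integer with $c_02^J/J\ge\log(4T)$. Then $2^J=O(\log T\log\log T)$. For large $T$, all $j\ge J$ satisfy $1/r_j\le\nu$ and $\kappa_j2^j\ge\log(4T)$.

Take $\omega_t=t$, and draw every item independently from the hard law of its level. A probe of an item $i$ of level $j\ge J$ returns $1/2+\gamma_j\xi_i$. Every other arm returns its mean. Each item can be probed in only one round. Thus, given the types, the noise is a martingale difference sequence in $\mathrm{HT}(\Psi,\nu)$.

Fix any algorithm. Define its *blind run* by using the same randomness but returning zero for every report of level at least $J$. Its arms are functions of its seed, the types below level $J$, and the $\xi_i$ of the other levels. By Lemma 8 and a union bound, with probability at least $3/4$, no report of level at least $J$ in this run has positive margin.

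On that event, these reports really have mean zero, so the true run equals the blind run. Probes have gap at least $3/8$. Reports of level $j<J$ have gap at least
$$\frac1{1+\lambda_j/\kappa_j}\ge\frac1{1+J\lambda_J/c_0}=\exp\big(-O(\sqrt{\log T\log\log T})\big).$$
The claimed bound therefore holds on average over the types, and hence for some fixed types. ∎

## B PROOF OF THEOREM 2

Let $G(w)$ be the regret of the arms $a_t(w)$ over the $n$ blocks. For a fixed instance, it depends only on $w$, the seed and $u_1,\dots,u_n$. Let $w^*$ minimize it.

For the analysis, run $\mathsf A$ with the same seed on $D_{u_1},\dots,D_{u_n}$, with Bernoulli rewards $W_1,\dots,W_n$ having the true means. Its state before step $b$ is independent of $u_b$. The expected regret of $a_t(W)$ over block $b$ is therefore $m$ times the expected regret of $\mathsf A$ at step $b$. It follows that
$$\mathbb EG(w^*)\le\mathbb EG(W)\le mR.\tag{5}$$

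By Lemma 9, on every run,
$$\sum_t\langle e_{w^*}-\pi_t,\hat r_t\rangle\le\frac{2^{n+1}}\rho\Big(\sum_ty_t^2\Big)^{1/2}.$$
The triangle inequality and Jensen's inequality give $\mathbb E(\sum_ty_t^2)^{1/2}\le\sqrt T+\sqrt V+C$.

Deleting the corruption term from each $\hat r_t$ changes the left side by at most $2^nC/\rho$. After this deletion, $\hat r_t$ has conditional mean $(\mu(a_t(w)))_w$, given the seed, the $u_b$ and the past. Uniform exploration costs at most $\rho T$, and the leftover rounds cost at most $n$. Hence
$$\mathbb E\,\mathrm{Reg}(T)\le mR+n+\rho T+\frac{2^n}\rho\big(2\sqrt T+2\sqrt V+3C\big).$$
Finally, $m\le T/n$ and $2^n/\rho\le T^{1/4}$. ∎

## C PROOF OF THEOREM 3

Part (a) follows from Theorem 2 with $V\le\nu^2T$, because Bernoulli noise is $\frac12$-sub-Gaussian. We prove (b).

**Construction.** Fix a triple tuned to $(\sigma,\nu)$. The items are now the contexts $\omega\in\mathbb N$. A reward function is specified by their types and an integer $j\ge1$. Put $\Delta_j=\frac{\gamma\eta}8\,2^{-j(1-\alpha)}$. At context $\omega$, there are three kinds of arms.

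- A *guess* $b\in\{\pm1\}$ has mean $\frac12+\gamma x_\omega+\Delta_j\mathbf 1\{b=x_\omega\}$.
- A report $S$ of any size has mean $\frac12+\gamma x_\omega+\Delta_j\mathbf 1\{|S|\ge2^j,\ z(S)>0\}$.
- A *signpost* $i\in\mathbb N$ has mean $\frac14\mathbf 1\{i=j\}$.

An arm is optimal exactly when it earns the bonus $\Delta_j$. Other guesses and reports have gap $\Delta_j$, and signposts have a larger gap.

**Sub-Gaussian noise.** Pull each signpost $i\le\log_2T$ for $O(\log T)$ rounds. With probability at least $1-1/T$, this identifies $j$ or shows that $2^j>T$. In the latter case, arbitrary guesses cost at most $\Delta_jT\le T^\alpha$.

Otherwise, set $\ell=\max\{2^j,\lceil\kappa^{-1}\log T\rceil\}$. Play guesses until $\ell$ distinct contexts have been observed in this phase, or time runs out. At each context, guess the sign of the sum of $y_t-1/2$ over its earlier visits in the phase.

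Since $\Delta_j\le\gamma/2$, a guess after $r$ visits is wrong with probability at most $e^{-r\gamma^2/(8\sigma^2)}$. Each context thus causes at most $1+8\sigma^2/\gamma^2$ wrong guesses in expectation.

Then apply Lemma 7 to the first reward of each of the $\ell$ contexts, and play that report in all remaining rounds. It is optimal at every context with probability at least $1-1/T$. The total expected regret is $O(\log^2T+\Delta_j\ell)=O(T^\alpha)$.

**Heavy-tailed noise.** Take the least $j$ with $\kappa2^j\ge\log(4T)$, and let $\omega_t=t$. Draw $(x_i,s_i,\xi_i)$ independently from the hard law. The rewards at round $t$ are as follows.

- A guess $b$ returns $\frac12+\frac{\Delta_j}2+(\gamma+\frac{b\Delta_j}2)\xi_t$.
- A report returns $\frac12+\gamma\xi_t$, plus its bonus if earned.
- A signpost returns its mean.

These means are correct because $\mathbf 1\{b=x\}=(1+bx)/2$. The noise is $\xi_t-x_t$ times a factor in $[0,2\gamma]$, so it belongs to $\mathrm{HT}(\Psi,\nu)$ by (3).

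In the blind run, omit the bonus from every report. Its arm at round $t$ then depends only on the seed and $\xi_1,\dots,\xi_{t-1}$. In particular, it is a correct guess with probability at most $1/2$. By Lemma 8, with probability at least $3/4$, none of its reports earns a bonus. In that case the two runs agree.

The true run is therefore optimal at any given round with probability at most $1/2+1/4$. Its expected regret, averaged over the types, is at least $\Delta_jT/4=\Omega(T/(\log T)^{1-\alpha})$. ∎

## D PROOF OF THEOREM 4

**Part (a).** Fix a triple tuned to $(\sigma,\nu)$, and put $\ell=\lceil\kappa^{-1}\log(4T)\rceil$. The items are $(\omega,a)\in[T]\times[\ell]$. Context $\omega$ offers probes of its $\ell$ items and all reports of size $\ell$.

Probes have mean $1/2+\gamma x_i$. With $f$ the logistic link, a report has mean
$$f\big(2(2z(S)-1)\log T\big).$$
As in Appendix A, this is a GLM of dimension $d=3T\ell+1$, with the stated norms. A report has mean at least $1-T^{-2}$ if $z(S)\ge1$, and at most $T^{-2}$ if $z(S)\le0$.

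Under sub-Gaussian noise, probe $(\omega_t,t)$ for $t\le\ell$ and then play the report of Lemma 7. This gives regret at most $\ell+1$ at every horizon $n\le T$.

For the lower bound, take $\omega_t=t$ and draw the items from the hard law. Probes return $1/2+\gamma\xi_i$. Reports return their mean plus uniform noise on $[-a_0,a_0]$, where $a_0>0$ satisfies $\Psi(a_0/\nu)\le1$. In the blind run, reports return only this noise.

By Lemma 8, some blind report has positive margin with probability at most $1/4$. For a report of nonpositive margin, the true and blind reward laws are within $T^{-2}/(2a_0)$ in total variation. Couple the runs round by round. For large $T$, with probability at least $1/2$, they agree and contain no positive margin. Every round then has gap at least $1-T^{-2}-5/8\ge1/4$. Averaging over the types proves (a).

**Part (b).** Let $T=mn$. A net of the parameter set gives a $1/T$-net $\mathcal G\subseteq\mathcal F$ in supremum norm, with $|\mathcal G|\le(1+2BKLT)^d$. Run the predictor $\hat\mu_t$ of Lemma 10 on all observed rewards.

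Let $\mathsf A$ have regret at most $R$ over $n$ rounds under $\mathrm{SG}(1)$. Use $n$ blocks of $m$ rounds. Within a block, freeze the state of $\mathsf A$ and play the arm it would select from each $D_t$. At the end of block $b$, draw a uniform round $u_b$ of that block. Feed that round to $\mathsf A$, with a synthetic reward in $\{-1/2,3/2\}$ of mean $\hat\mu_{u_b}$.

Let $P$ be the law of this process. Let $Q$ be its law when the synthetic rewards have mean $\mu(\phi_{u_b})$ instead. Under $Q$, their noise is in $\mathrm{SG}(1)$, so the argument for (5) gives $\mathbb E_Q\mathrm{Reg}(T)\le mR$.

Each synthetic outcome has probability in $[1/4,3/4]$ under both laws. The chain rule, the bound $\mathrm{KL}\le\chi^2$, and Lemma 10 give
$$\mathrm{KL}(P\|Q)\le\frac4{3m}\mathbb E_P\sum_{t=1}^T(\hat\mu_t-\mu(\phi_t))^2\le\frac{16\log|\mathcal G|+2}m.$$
For $X=\mathrm{Reg}(T)/T\in[0,1]$, the Donsker–Varadhan inequality yields
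$$\mathbb E_PX\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^X\le\mathrm{KL}(P\|Q)+2\mathbb E_QX.$$
Letting $R$ decrease to $R_n(\mathrm{SG}(1))$ proves (b). ∎

## E PROOF OF THEOREM 5

Take $y'$ independent of $y$, and set
$$Z_t=\widetilde U(y_1,\dots,y_t,y'_{t+1},\dots,y'_n)-U.$$
Condition on $y_1,\dots,y_{t-1}$ and $y'_{t+1},\dots,y'_n$. There are then fixed vectors $v,v'$ with
$$Z_t=v+(y_t-\tfrac12)v',\qquad Z_{t-1}=v+(y'_t-\tfrac12)v'.$$
The two scalar coefficients have the same conditional mean. The first has second moment at most $b_t^2$, and the second has square exactly $b_t^2$. Expanding the norms gives $\mathbb E\|Z_t\|^2\le\mathbb E\|Z_{t-1}\|^2$, and induction proves the inequality.

Two-point rewards themselves satisfy the second-moment bounds. The minimax risks are therefore equal. ∎

## F AUXILIARY LEMMAS

**Lemma 9** (adaptive gradient ascent; see Streeter and McMahan [2010]). *For arbitrary vectors $\hat r_t$ and every $\pi$ in the simplex, the update in Algorithm 1 satisfies*
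$$\sum_t\langle\pi-\pi_t,\hat r_t\rangle\le2\Big(\sum_t\|\hat r_t\|^2\Big)^{1/2}.$$

*Proof.* Put $H_t=(\sum_{t'\le t}\|\hat r_{t'}\|^2)^{1/2}$, and omit rounds with $H_t=0$. Projection is nonexpansive, so
$$\langle\pi-\pi_t,\hat r_t\rangle\le\frac{H_t}2\big(\|\pi_t-\pi\|^2-\|\pi_{t+1}-\pi\|^2\big)+\frac{\|\hat r_t\|^2}{2H_t}.$$
The simplex has squared diameter 2, so the first terms sum to at most the final value of $H_t$. Each second term is at most $H_t-H_{t-1}$. ∎

**Lemma 10.** *Let $\mathcal G$ be a finite set of $[0,1]$-valued functions, one of which is within $1/T$ of $\mu$ in supremum norm. There are predictions $\hat\mu_t\in[0,1]$, made before $y_t$ is seen, such that under $\mathrm{Var}(1)$ and for any adaptive choice of arms,*
$$\mathbb E\sum_{t=1}^T(\hat\mu_t-\mu(\phi_t))^2\le12\log|\mathcal G|+1/T.$$

*Proof.* Give each $h\in\mathcal G$ initial weight 1, and let $\hat\mu_t$ be the weighted mean of $h(\phi_t)$. Put
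$$\delta_t=\mu(\phi_t)-\hat\mu_t,\qquad a_h=h(\phi_t)-\hat\mu_t,\qquad u_h=a_h(y_t-\hat\mu_t)/6.$$
Multiply the weight of $h$ by $(1+u_h+u_h^2/2)/(1+a_h^2/18)$.

Conditionally, $\mathbb Eu_h=a_h\delta_t/6$ and $\mathbb Eu_h^2\le a_h^2/18$. The multiplier therefore has mean at most $1+a_h\delta_t/6$. The weighted mean of $a_h$ is zero, so the total weight is a supermartingale.

Next, $(1+u+u^2/2)(1-u+u^2/2)\ge1$ implies $\log(1+u+u^2/2)\ge u-u^2/2$. The conditional mean of the logarithm of the multiplier is thus at least
$$\frac{a_h\delta_t}6-\frac{a_h^2}{12}=\frac{\delta_t^2-(a_h-\delta_t)^2}{12}.$$
For the $h$ closest to $\mu$, we have $|a_h-\delta_t|\le1/T$. By Jensen's inequality, the expected logarithm of its final weight is at most $\log|\mathcal G|$. Summing over $t$ proves the lemma. ∎
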